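# A Complete Separation Criterion for Sample Path Causal Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample path causal measure of Schamberg and Coleman assigns to each history the relative entropy between two predictions of a target process, made with and without the past of a source process. We determine the histories at which it vanishes. The processes are stationary and finite valued, each is governed by a context tree, and any number of them may be latent. The causal graph therefore changes along the sample path and is itself only partly observed. In this setting, d-separation and its context-specific refinement both miss independences. We give a criterion that is sound for all parameters and prove that it is complete: for almost every parameter, with probability one, the measure vanishes exactly when the criterion holds. Completeness is proved when each latent process has one symbol that is not needed to open an edge. This condition can be dropped if the transition probabilities vary freely with time. The criterion can be monitored by a finite automaton, and its verdicts can be recovered from data without knowing the model.

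**Index Terms:** Granger causality, context trees, context-specific independence, faithfulness, latent processes.

## I. Introduction

An influence between two time series may be present on some occasions and absent on others. A neuron ignores its inputs while refractory, and a market may follow another only after a large move. Granger's comparison of predictions [1], like directed information (DI), averages over these occasions.

Schamberg and Coleman [2] proposed to ask instead whether a particular past $y^{i-1}$ causes the random variable $X_i$. They answer with the relative entropy between the predictions of $X_i$ made with and without $y^{i-1}$. Among the problems they leave open are to understand this measure when some processes are unobserved, and to use it to select a model that changes with the state of the system. Both lead to the same question: *at which histories is the measure zero, and what does a zero say about the system?*

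For a fixed Bayesian network, d-separation answers the corresponding question. It is *sound*, in that separation implies independence, and *complete*, in that almost no parameter has any other independence [3]. Three obstacles prevent this answer from carrying over. First, latent variables may switch edges on and off, so a history does not determine a graph. Second, stationarity uses the same parameters at all times, so one cannot exhibit a dependence by strengthening one path and suppressing the rest. Third, there are uncountably many histories, and their law depends on the parameter.

The contributions of this paper are the following:

- A separation criterion for individual histories, which is sound for every parameter (Theorem 1).
- A proof that it is complete for stationary processes, both at each given history (Theorem 2) and along almost every sample path (Theorem 3).
- A finite automaton that monitors the criterion (Proposition 2), and a rule that recovers the influential times from data alone (Theorem 4).

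Section II reviews related work. Section III defines the criterion and motivates it with examples. Section IV states the completeness results, Section V treats detection, and Section VI discusses what remains open. Proofs are in the appendices.

### A. Notation and Definitions

We consider finitely many processes indexed by $\mathbb Z$: a target $X$, a source $Y$, side processes written collectively as $Z$, and latent processes. Every alphabet is finite and contains distinct symbols $0$ and $1$. A *node* is one process at one time. A *configuration* $\omega$ assigns a symbol to every node.

Each process has a *context tree*. An internal vertex queries some process at a lag in $\{1,\dots,d\}$ and has one child for each possible answer. No query is repeated along a branch, and different branches may query different nodes. Tree sources [4] and Markov models with a fixed graph are special cases.

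In a configuration $\omega$, a node $v$ follows its tree to a leaf $\ell_v$. The graph $\mathcal G(\omega)$ has an edge $u\to v$ when $v$ queries $u$ on the way.

Each leaf $\ell$ carries a strictly positive distribution $\theta_\ell$, called its *row*. Given the past, the nodes at the current time are independent, and $v$ has distribution $\theta_{\ell_v}$. The rows are free parameters and do not depend on time. The parameter space $\Theta$ is thus a product of open simplices, and each $\theta\in\Theta$ defines a unique stationary law $P_\theta$.

A *complete history* $h$ assigns values to $X,Y,Z$ at all negative times. The *restricted history* $h^{(r)}$ omits $Y$. Let $p^{(c)}_\theta(\cdot\mid h)$ and $p^{(r)}_\theta(\cdot\mid h)$ be the conditional laws of $X_0$ given $h$ and $h^{(r)}$. We use their continuous versions, which exist by Lemma 1. The causal measure is

$$
C_\theta(h)\triangleq D\big(p^{(c)}_\theta(\cdot\mid h)\,\big\|\,p^{(r)}_\theta(\cdot\mid h)\big).
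$$

Write $H_i$ for the random history preceding time $i$, shifted to the origin. By Lemma 1, $C_\theta(H_i)$ differs from the finite-history measure of [2] by an amount exponentially small in $i$. Its expectation is the DI rate $\bar I(Y\to X\,\|\,Z)$.

## II. Related Work

### A. Faithfulness

Meek [3] proved that almost every discrete Bayesian network has only the independences given by d-separation. Boeken, Forré and Mooij [5] treat more general families of distributions. Mogensen and Hansen [6] construct faithful time series by unrolling a graph. The difficulty created by sharing parameters across time is pointed out in [7]. Reiter et al. [8] prove generic completeness for independence of entire processes in linear models with an acyclic process graph.

The genericity theorem of [2], [9] concerns the Markov order of a subprocess. It is stated on the full parameter space, in which a model with a missing edge has measure zero. None of these results identifies the individual histories at which an influence disappears.

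### B. Context-Specific Independence

The closest criterion is the CSI-separation of Boutilier et al. [10]. It deletes the edges that the observed values render vacuous and then applies d-separation. It is sound but incomplete [11, Ch. 5]. Corander et al. [12] prove that the associated implication problem is coNP-hard and give sound inference rules.

For functions of finitely many independent variables with unrelated laws, Miklau and Suciu [13] characterize the independences that hold for all parameters. Garrabrant [14] does so for conditional independence. Their arguments use multiaffine polynomials, and we borrow this method for Proposition 1. It does not apply to stationary processes, whose probabilities are not multiaffine in the rows.

### C. Tools Used Here

The proof of Theorem 2 decomposes rows according to how much of the past they consult, in the spirit of Kalikow [15]. Its *explanations* resemble the self-supporting instantiations of Milch et al. [16]. The control of signs is modeled on the cluster expansion of a repulsive lattice gas [17]. Lemma 1 follows the complex contraction method of Han and Marcus [18].

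## III. A Sample Path Separation Criterion

Let $e$ be either $h$ or $h^{(r)}$. A node at a negative time is *hidden* if $e$ does not assign it a value. A *completion* of $e$ is a configuration that agrees with $e$.

A hidden node $u$ *reaches* a node $t\ne u$ *under $e$* if, for some completion $\omega$, the graph $\mathcal G(\omega)$ has a directed path from $u$ to $t$ whose interior nodes are hidden. The whole path must be present in a single completion.

Let $\mathcal T$ consist of $X_0$ and the nodes of the restricted history. Define

$$
R(t)\triangleq
\begin{cases}
\{u: u\text{ reaches }t\text{ under }h^{(r)}\}, & t\in\mathcal T,\\
\{t\}\cup\{u: u\text{ reaches }t\text{ under }h\}, & t\in\{Y_{-1},Y_{-2},\dots\}.
\end{cases}
$$

**Definition 1.** The history $h$ is *connected* if there are nodes $X_0=t_0,t_1,\dots,t_{m-1}\in\mathcal T$ and a past node $t_m$ of $Y$ such that

$$
R(t_{j-1})\cap R(t_j)\neq\emptyset,\qquad j=1,\dots,m.
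$$

Otherwise $h$ is *separated*.

The definition involves only the trees and the history. Each directed path in a connection must be realizable, but different paths may use different completions.

**Theorem 1.** *If $h$ is separated, then $C_\theta(h)=0$ for every $\theta\in\Theta$.*

The proof is in Appendix C-A.

### A. Justification of the Criterion

In the examples, $U$ and $V$ are latent, and $V$ takes values in $\{0,1,*\}$. Other processes are binary unless stated otherwise. A process whose tree is not described is i.i.d.

*1) Incompatible Gates.* Let $U_i$ query $Z_{i-1}$ and $V_{i-1}$, and then $Y_{i-1}$ if the two answers agree. Let $X_i$ query $Z_{i-1}$ and $V_{i-2}$, and then $U_{i-1}$ if the answers agree.

No history makes either edge of $Y_{-2}\to U_{-1}\to X_0$ vacuous, so CSI-separation never applies. Yet the two edges are present together only if $z_{-2}=V_{-2}=z_{-1}$. The history is connected exactly when $z_{-2}=z_{-1}$. Hence edges cannot be examined one at a time.

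*2) A Hidden Switch.* Let $Z_i$ query $V_{i-1}$, followed by $Y_{i-1}$ if the answer is $0$ and by $U_{i-1}$ otherwise. Let $X_i$ query only $U_{i-2}$.

In every single graph $\mathcal G(\omega)$, the restricted history d-separates $X_0$ from the past of $Y$. Nevertheless every history is connected, because $R(Z_{-1})$ contains both $U_{-2}$ and $Y_{-2}$. Learning $Y_{-2}$ changes one's belief about the switch, and therefore about $U_{-2}$. Hence completions cannot be examined one at a time either.

*3) A Hidden Register.* Let $Z$ be ternary. Let $U_i$ query $Z_{i-1}$ and then, according as the answer is $0$, $1$ or $2$, query $Y_{i-1}$, query $U_{i-1}$, or stop. Let $X_i$ query only $U_{i-1}$.

The history is connected exactly when the first symbol other than $1$ in $z_{-2},z_{-3},\dots$ exists and equals $0$. No window of fixed length decides the question, although $d=1$.

## IV. Completeness of the Criterion

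For stationary processes we use one assumption. It concerns only the latent processes.

**Assumption 1.** Each latent process has two distinct symbols, denoted $*$ and $\circ$, such that replacing every latent $*$ by $\circ$ in a configuration $\omega$ removes no edge from $\mathcal G(\omega)$.

The assumption holds if latent values do not affect which nodes are queried. More generally, it holds if each latent process has two symbols that lead to the same queries. It also holds for latent neurons whose memory is cut off by their own last spike, as in [19], with $*$ denoting a spike. All three examples satisfy it. Any model can be made to satisfy it by duplicating one symbol of each latent process, and this does not change the connected histories.

**Theorem 2.** *Under Assumption 1, let $h$ be any connected history. Then*

$$
\theta\longmapsto p^{(c)}_\theta(1\mid h)-p^{(r)}_\theta(1\mid h)
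$$

*is real analytic on $\Theta$ and not identically zero. In particular, $C_\theta(h)>0$ outside a closed set of parameters of Lebesgue measure zero.*

The proof is in Appendix C-B. The difficulty is that different connections can use the same parameters in a different order and contribute with opposite signs. We expand around independent processes. One Taylor coefficient is a polynomial in the probability $\beta$ of a latent symbol, and its leading term in $\beta$ has no cancellation.

The exceptional set in Theorem 2 depends on $h$. Fubini's theorem does not remove this dependence, since the law of $h$ varies with $\theta$. The next theorem, our main result, does remove it.

**Theorem 3.** *Under Assumption 1, the following holds for Lebesgue almost every $\theta\in\Theta$. With $P_\theta$-probability one, at every time $i$,*

$$
C_\theta(H_i)>0\quad\Longleftrightarrow\quad H_i\text{ is connected}.
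$$

*For these $\theta$, the DI rate is positive if and only if a connected history exists.*

The proof is in Appendix C-C.

**Remark 1.** "With probability one" cannot be replaced by "for every history." Let $Z$ be ternary, and let a latent binary $U_i$ query $Z_{i-1}$ and $U_{i-1}$. Let $X_i$ query $Z_{i-1}$ and, only if the answer is $2$, output a noisy parity of $Y_{i-1}$ and $U_{i-1}$. Take $Y$ and $Z$ i.i.d.

Suppose the symbols $0$ and $1$ of $Z$ update $P(U=1)$ by $a\mapsto0.1+0.6a$ and $a\mapsto0.3+0.6a$. Histories with $z_{-1}=2$ and no earlier $2$ are connected. Over these histories, $P(U_{-1}=1\mid h)$ takes every value in $[1/4,3/4]$, and the measure vanishes at the value $1/2$. The two maps have overlapping images on this interval, so such a zero persists under all small changes of $\theta$.

**Remark 2.** Stationarity can create independences when distinct leaves are forced to share rows. Let $Y,Z,U$ be i.i.d. When $Z_{i-1}=1$, let $Y_{i-1}$ decide whether $X_i$ is a noisy copy of $U_{i-1}$ or of $U_{i-2}$, with the same channel in both cases. When $Z_{i-1}=0$, let $X_i$ make no further query. Histories with $(z_{-2},z_{-1})=(0,1)$ are connected, but their causal measure is always zero. Theorem 2 shows that, under Assumption 1, sharing across time alone never has this effect.

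Without stationarity, the assumption is unnecessary.

**Proposition 1.** *Let $h$ be connected, with arbitrary trees. Start the processes at time $-nd$, with independent nodes during the first $d$ steps, and give every node its own rows. For all sufficiently large $n$, the complete and restricted predictions of $X_0$ differ for almost every choice of rows.*

The proof is in Appendix B-A.

## V. Identifying the Influential Times

Suppose first that the trees are known. Call a finite history of length $n$ *connected* if Definition 1 can be satisfied by paths whose edges all end at times at least $-n+d$. Such paths involve no earlier observations. An infinite history is connected exactly when one of its finite suffixes is. In particular, the connected histories form an open set in the product topology.

**Proposition 2.** *For fixed trees, the connected finite histories form a regular language. A finite automaton recognizing it can be computed from the trees.*

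The proof is in Appendix B-B. The criterion can thus be monitored with constant memory, even when, as in the register example, it depends on the arbitrarily remote past.

Now suppose that the trees, the rows and the number of latent processes are all unknown. As in [2], we compare two sequential predictors.

For each $m\ge1$, take the Krichevsky–Trofimov probability assignment [20] for first-order Markov chains on the observed alphabet times $\{1,\dots,m\}$. Sum out the second coordinate, and mix over $m$ with weights $2^{-m}$. Applying this construction to $(X,Y,Z)$ and to $(X,Z)$ gives predictions $\hat p^{(c)}_i$ and $\hat p^{(r)}_i$ of $X_i$. Declare an influence at time $i$ when

$$
\big\|\hat p^{(c)}_i-\hat p^{(r)}_i\big\|_1>i^{-1/4}.
$$

**Theorem 4.** *For every model and every $\theta$, the expected number of times $i\le n$ at which an influence is declared while $H_i$ is separated is $O(\sqrt n\log n)$. Under Assumption 1 and for almost every $\theta$, the expected number of connected times $i\le n$ that are missed is $o(n)$.*

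The proof is in Appendix C-D.

## VI. Discussion

The zeros of the sample path causal measure have an exact structural meaning. For typical parameters they occur at times determined by the trees and the observations, regardless of the numerical values of the rows. This gives the state-dependent model selection suggested in [2] a well-defined target, and Theorem 4 shows that the target can be learned. Influence is meant in Granger's predictive sense throughout, so a connection may pass through a latent common cause.

Three questions remain. We do not know whether Assumption 1 can be removed for stationary processes. We have no rate for the missed detections in Theorem 4, which would require a bound on $P_\theta(0<C_\theta\le\varepsilon)$. Finally, the proof of Theorem 2 conditions on each process either throughout its past or not at all, so it does not cover the stale histories of [2].

## Appendix A: Useful Lemmas

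Group time into blocks of length $d$, and let $S_j$ collect all nodes at times $jd,\dots,jd+d-1$. Then $(S_j)$ is a Markov chain. Its transition matrix $Q_\theta$ is strictly positive and polynomial in $\theta$.

The *truncated model* $q_n$ starts this chain at $S_{-n}$ from a fixed positive law $\pi_0$. For $e\in\{h,h^{(r)}\}$, let $\alpha_n(\theta,e)$ be the conditional law of $S_{-1}$ given the part of $e$ within the truncated model.

**Lemma 1.** *Every $\theta_0\in\Theta$ has a complex neighborhood on which the functions $\alpha_n(\cdot,e)$ are holomorphic and converge geometrically, uniformly in $\theta$ and $e$. For real $\theta$, the limit $\alpha(\theta,e)$ does not depend on $\pi_0$. It is a continuous version of the stationary conditional law of $S_{-1}$ given $e$.*

*Proof.* The observations confine each block to a nonempty set. In logarithmic coordinates, the update from a set $E$ to the next set $E'$ is

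$$
F_\theta(\zeta)_{s'}=\log\sum_{s\in E}\exp(\zeta_s)\,Q_\theta(s,s'),\qquad s'\in E'.
$$

Consider vectors modulo constants, with norm $\max_{s,s'}|\zeta_s-\zeta_{s'}|$. Put $c=\min Q_{\theta_0}/\max Q_{\theta_0}$.

For real $\zeta$, each row of the Jacobian of $F_{\theta_0}$ is a probability vector that dominates $c$ times the probability vector proportional to $\exp(\zeta)$. The Jacobian therefore has norm at most $1-c$, also on complex vectors. Moreover, $\|F_{\theta_0}(\zeta)\|\le\log(1/c)$.

In each of the finitely many spaces, choose a closed real ball $B$ containing these images and the restriction of $\log\pi_0$. Let $B_\eta$ be its complex $\eta$-neighborhood, which is convex. For small $\eta$ and $\theta$ near $\theta_0$, every update is holomorphic on $B_\eta$ with derivative norm at most $1-c/2$. Shrink the parameter neighborhood until $\|F_\theta-F_{\theta_0}\|\le c\eta/2$ on $B$.

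The updates now map the sets $B_\eta$ into one another and contract by $1-c/2$. Hence $n$ updates determine the result up to $O((1-c/2)^n)$, whatever precedes them. This gives convergence, continuity in $e$, and independence of $\pi_0$. Taking $\pi_0$ stationary and applying martingale convergence identifies the limit. ∎

The predictions of $X_0$ are averages of its rows under $\alpha$. They are therefore continuous in $h$, real analytic in $\theta$, and limits of the truncated predictions.

A *cylinder* is the set of histories with a given finite suffix.

**Lemma 2.** *For every $\theta\in\Theta$, almost every history $h$ with $C_\theta(h)=0$ lies in a cylinder on which $C_\theta$ vanishes identically.*

*Proof.* Put $\Xi(h)=\alpha(\theta,h)\otimes\alpha(\theta,h^{(r)})$, and let $\mathcal W$ be the linear span of its range. The map $\Xi$ is continuous and the law of $H_0$ has full support. Thus $P_\theta(L(\Xi(H_0))\ne0)>0$ for every nonzero linear functional $L$ on $\mathcal W$. By Fatou's lemma, this probability is lower semicontinuous in $L$. Compactness of the unit sphere gives a lower bound $c_1>0$ valid for all $L\neq0$.

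Write $h=(h',w)$, where $w$ is a suffix of length $n\ge d$. By Bayes' rule, the two predictions are ratios of linear functions of $\alpha(\theta,h')$ and $\alpha(\theta,h'^{(r)})$, respectively, with positive denominators. Their equality is therefore equivalent to $L_w(\Xi(h'))=0$ for a linear map $L_w$. If $C_\theta$ does not vanish identically on the cylinder of $w$, then $L_w$ is nonzero on $\mathcal W$.

Given all nodes in the first $d$ time steps covered by $w$, the earlier history $h'$ is independent of $w$. Its conditional density with respect to its stationary law is at least $c_2=\min Q_\theta$. So on every such cylinder,

$$
P_\theta(C_\theta>0\mid w)\ge c_1c_2 .
$$

By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1\{C_\theta>0\}$ as $n\to\infty$. The lemma follows. ∎

For a fixed $h$, let $\mathcal K\subseteq\mathcal T$ be the component of $X_0$ in the graph joining $t,t'\in\mathcal T$ whenever $R(t)\cap R(t')\ne\emptyset$. Put $\mathcal R=\bigcup_{t\in\mathcal K}R(t)$. A connected history falls into exactly one of two cases.

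- **Case 1:** $\mathcal R$ contains a node of $Y$.
- **Case 2:** $\mathcal R$ contains no node of $Y$, but some node of $\mathcal R$ reaches a past node of $Y$ under $h$.

**Lemma 3.** *Suppose $\mathcal R$ contains no node of $Y$, and let $\pi_0$ be a product law.*

1. *For $t\in\mathcal K$, the same nodes reach $t$ under $h$ and under $h^{(r)}$.*
2. *We have $q_n(X_0=x,h^{(r)})=W(x)W'$, where $W$ involves only rows used by nodes of $\mathcal K\cup\mathcal R$, and $W'$ involves neither $x$ nor the node $X_0$. In particular, $p^{(r)}_\theta(\cdot\mid h)$ does not depend on the rows of $Y$.*
3. *If $h$ is separated, then also $q_n(X_0=x,h)=W(x)W''$, with $W''$ independent of $x$.*

*The factorizations remain valid when every node has its own rows.*

*Proof.* Consider a path witnessing $u\in R(t)$, with $t\in\mathcal K$. None of its nodes queries a node of $Y$, since that node would belong to $\mathcal R$. Overwriting the values of $Y$ therefore preserves the path. This proves (1), the other inclusion being immediate.

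Give each hidden node an independent random table that lists, for each leaf $\ell$, a symbol drawn from $\theta_\ell$. Hold the nodes of $e$ fixed and compute the hidden nodes from the tables. Then

$$
q_n(X_0=x,e)=\mathbb E\Big[\theta_{\ell_{X_0}}(x)\prod_{t}\theta_{\ell_t}(e_t)\Big],\tag{1}
$$

where $t$ ranges over the nodes of $e$ in the truncated model. Initial nodes are regarded as having one-leaf trees. Evaluating $\ell_t$ recursively consults only the tables of nodes that reach $t$ under $e$.

The factors indexed by $\mathcal K$ use only tables in $\mathcal R$ and never query $Y$. Their product thus has the same expectation $W(x)$ for both choices of $e$. The factors indexed by $\mathcal T\setminus\mathcal K$ use no table in $\mathcal R$. If $h$ is separated and $e=h$, neither do the factors indexed by nodes of $Y$. Independence of the tables gives (2) and (3). ∎

## Appendix B: Proof of Propositions

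### A. Proof of Proposition 1

Take $n$ large enough that the truncated model contains a connection. For $e\in\{h,h^{(r)}\}$, the polynomial $F_e=q_n(X_0=1,e)$ is jointly affine in the rows of each single node. Its irreducible factors therefore involve disjoint sets of nodes. Let $f_e$ be the factor involving $X_0$.

Suppose the two predictions agree identically. Since $q_n(e)$ does not involve $X_0$, unique factorization shows that $f_h$ and $f_{h^{(r)}}$ are proportional.

We claim that if $u$ reaches $t$ under $e$ within the truncated model, where $t$ is $X_0$ or a node of $e$, then $u$ and $t$ occur in the same factor of $F_e$. Otherwise the ratio of the values of $F_e$ at two choices of rows for $t$ would not depend on the rows of $u$. Make one of these choices independent of the leaf, and do the same for all other factors displayed in (1). It follows that the law of $\ell_t$ under $\mathbb E$ does not depend on the rows of $u$. By continuity, this also holds for deterministic rows.

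Let $\omega$ witness that $u$ reaches $t$. Let every hidden node output its value in $\omega$ at its leaf in $\omega$, and a different symbol at every other leaf. These rows generate $\omega$. Changing the output of $u$ changes the leaf of each later node on the path, including $t$. This contradiction proves the claim.

In Case 1, the claim shows that $f_{h^{(r)}}$, and hence $f_h$, involves a node $a$ of $Y$. Let all rows of $a$ give probability zero to its observed value, keeping the other nodes' rows positive. Then $F_h$ vanishes, so its only factor involving $a$ vanishes. But $F_{h^{(r)}}>0$, a contradiction.

In Case 2, the claim and Lemma 3(1) show that $f_h$ involves a node of $Y$. By Lemma 3(2), $f_{h^{(r)}}$ does not.

The difference of the predictions is thus a nonzero rational function, and its zero set has measure zero. ∎

### B. Proof of Proposition 2

Büchi's theorem [21] states that a language of finite words definable in monadic second-order logic with successor is regular, and that an automaton can be computed from the formula.

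Represent a node by a position and one of finitely many process labels, treating $X_0$ as one additional node. A completion is represented by finitely many sets of positions, one for each process and symbol. Given these sets, each edge of $\mathcal G(\omega)$ is defined by a first-order formula, because trees are finite and lags are bounded.

The transitive closure of a definable relation is definable by quantifying over closed sets. Applying this to the edges, and quantifying existentially over completions, defines $u\in R(t)$. Applying it again to the relation $R(t)\cap R(t')\ne\emptyset$ defines connectedness. ∎

## Appendix C: Proof of Theorems

### A. Proof of Theorem 1

By Lemma 3, both truncated predictions equal $W(x)/\sum_{x'}W(x')$. Let $n\to\infty$ and apply Lemma 1. ∎

### B. Proof of Theorem 2

Analyticity follows from Lemma 1. Since $\Theta$ is connected, it remains to find one parameter at which the two probabilities differ.

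Put $e=h^{(r)}$ in Case 1 and $e=h$ in Case 2. Call $X_0$ and the nodes of $e$ *terminals*. We will compute one Taylor coefficient of the prediction given $e$.

**Step 1: A family of stationary parameters.** Identify a tree vertex $\nu$ with the queries and answers leading to it. Let $|\nu|$ be the number of queries, and let $n_y(\nu)$ count the queries to $Y$ that have answer $y$. Call $\nu$ *clean* if no query to a latent process has answer $*$.

In Case 1, set

$$
w(\nu)=\epsilon^{|\nu|}\prod_y z_y^{\,n_y(\nu)}.
$$

In Case 2, set $w(\nu)=z\epsilon^{|\nu|}$ in the tree of $Y$ and $w(\nu)=\epsilon^{|\nu|}$ in the other trees. Let $g(\ell)$ be the sum of $w(\nu)$ over the clean vertices on the branch from the root to $\ell$, endpoints included.

Fix $\sigma\in(0,1)$, a number $\beta>0$ smaller than the reciprocal of every alphabet size, and a positive distribution $\mu$ on the alphabet of $Y$. On any alphabet, let $\pi$ give mass $\sigma$ to $0$ and be uniform elsewhere. Put

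$$
\rho=1-1/\sigma,\qquad r(0)=\rho,\qquad r(x)=1\quad(x\ne0),
$$

so that $\sum_x\pi(x)r(x)=0$. Define the rows by

$$
\begin{aligned}
\theta_\ell(x)&=\pi(x)\big(1+\delta\,r(x)g(\ell)\big) &&\text{for processes recorded in }e,\\
\theta_\ell(x)&=\beta\,g(\ell),\quad x\ne * &&\text{for latent processes},\\
\theta_\ell(y)&=\mu(y)\,g(\ell),\quad y\ne0 &&\text{for }Y\text{ in Case 1}.
\end{aligned}
$$

In the last two lines, the omitted symbol receives the remaining mass. This family is polynomial in $(\delta,\epsilon,z)$ and lies in $\Theta$ near the origin. Start the truncated model with independent nodes having the rows at the origin.

Write $G_t=g(\ell_t)$ and $r_t=r(e_t)$. By (1),

$$
q_n(X_0=1\mid e)=\pi(1)(1+\delta\Phi_n),\qquad
\Phi_n=\frac{\mathbb E\big[G_{X_0}\prod_t(1+\delta r_tG_t)\big]}{\mathbb E\big[\prod_t(1+\delta r_tG_t)\big]}.\tag{2}
$$

The products run over the nodes of $e$ after the initial block.

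**Step 2: Expansion in explanations.** Let $u$ be hidden and let $x$ be a symbol, other than $*$ if $u$ is latent. Then

$$
\theta_{\ell_u}(x)=\sum_{\nu\text{ clean}}a_u(\nu,x)\,\mathbf 1\{u\text{ passes through }\nu\}.\tag{3}
$$

For latent $u$, $a_u(\nu,x)=\beta w(\nu)$. For a hidden node of $Y$, $a_u(\nu,y)=\mu(y)w(\nu)$, except that $a_u(\nu,0)=(\mu(0)-1)w(\nu)$ when $\nu$ is not the root.

An *explanation* $\gamma$ consists of a terminal $t$ with a clean vertex $\nu_t$, and a finite set $D$ of hidden nodes with labels $(\nu_u,x_u)$ as in (3). A node is said to query the nodes listed in its vertex. We require that:

- every listed answer agrees with $e$, or concerns a node $u\in D$ and equals $x_u$;
- every node of $D$ is accessible from $t$ by successive queries.

For explanations with distinct terminals and equal labels on common nodes, let

$$
M(\gamma_1,\dots,\gamma_j)=\prod_{u\in D_1\cup\dots\cup D_j}a_u(\nu_u,x_u).
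$$

For all other tuples let $M=0$.

Expand each $G_t$ over its vertices, and repeatedly apply (3) to the latest hidden node whose value is prescribed. For distinct terminals this gives

$$
\mathbb E[G_{t_1}\cdots G_{t_j}]=\sum_{\gamma_1,\dots,\gamma_j}\Big(\prod_i w(\nu_{t_i})\Big)M(\gamma_1,\dots,\gamma_j),
$$

where $\gamma_i$ has terminal $t_i$. The sum is restricted to explanations whose terminal and whose nodes with non-root vertices lie after the initial block.

Now $\Phi_n$ is the derivative at $\lambda=0$ of $\log\mathbb E[(1+\lambda G_{X_0})\prod_t(1+\delta r_tG_t)]$. Since $M$ vanishes on repeated terminals, this expectation is an exponential generating function of $M$. The moment–cumulant formula gives the formal series

$$
\Phi_n=\sum_{j\ge0}\frac{\delta^j}{j!}\sum_{\gamma_0,\dots,\gamma_j}
\Big(\prod_{i=0}^jw(\nu_{t_i})\Big)\Big(\prod_{i=1}^jr_{t_i}\Big)\kappa(\gamma_0,\dots,\gamma_j).\tag{4}
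$$

Here $\gamma_0$, and no other member, has terminal $X_0$. The cumulants $\kappa$ are defined by requiring that $M$ be the sum, over set partitions, of the products of $\kappa$ over the blocks.

Say that two explanations *meet* if they share a terminal or a hidden node, whether or not their labels agree. The function $M$ factorizes over groups that do not meet. Hence $\kappa$ vanishes unless the meeting graph is connected.

**Step 3: Shortest chains.** Call an explanation *marked* if it contains a node of $Y$ (Case 1) or has a node of $Y$ as its terminal (Case 2). Only tuples with a marked member contribute powers of the $z$ variables to (4).

A *chain* is a sequence $\gamma_0,\dots,\gamma_k$, with terminals as in (4) but without the restriction imposed by truncation, in which consecutive members meet and $\gamma_k$ is marked.

Chains exist. Indeed, suppose $u$ reaches a terminal $t$ under $e$. By Assumption 1, the path is present in a completion with no latent $*$. Give each node of the path other than $u$ its leaf in this completion. Give every other queried hidden node its root, and take all symbols from the completion. This is an explanation with terminal $t$ that contains $u$. Applying the construction along a connection, using Lemma 3(1) in Case 2, produces a chain.

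Fix the least $k$ for which a chain exists. From now on, chains have this length. In a connected tuple of $k+1$ explanations with a marked member, a shortest route from $\gamma_0$ to a marked member must use the entire tuple. Thus the tuple is an ordering of a unique chain, only consecutive members of that chain meet, and only $\gamma_k$ is marked. The $k!$ orderings cancel the factorial in (4).

Only intervals of a chain have nonzero cumulants. Inverting the resulting sum over partitions into intervals gives

$$
\kappa(\gamma_0,\dots,\gamma_k)=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\prod_{I}M\big((\gamma_i)_{i\in I}\big).\tag{5}
$$

Here $I$ runs over the intervals obtained by cutting between $j-1$ and $j$ for every $j\in J$.

**Step 4: The least monomial.** The *monomial of a chain* is the product of $w(\nu)$ over all terminals and hidden nodes of its members, counting shared nodes twice. Order monomials lexicographically, comparing first the exponent of $\epsilon$ and, in Case 1, next that of $z_0$. Let $\mathfrak m$ be the least monomial of a chain, and call the chains attaining it *minimal*.

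A minimal chain makes a bounded number of queries and so stays within a bounded distance of time $0$. There are therefore finitely many, and all occur in (4) for large $n$.

We claim that only minimal chains contribute to $\delta^k\mathfrak m$. Consider a nonzero term of (5). For each uncut $j$, put $A_j=D_{j-1}\cap D_j$. This set is nonempty, and the two explanations have equal labels on it. It consequently contains every hidden node queried by one of its members. It is disjoint from all other explanations in the chain.

If all nodes in the sets $A_j$ carry root vertices, the term contributes the monomial of the chain, and the claim holds for this term. Otherwise, reset all these vertices to roots and delete the nodes that become inaccessible. The result is again a chain, for the following reasons.

- A node outside the sets $A_j$ remains accessible, because a sequence of queries through hidden nodes cannot leave such a set. Thus the cut pairs still meet.
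- A latest node of $A_j$ is queried, in both explanations, from outside all these sets. It survives in both, so the uncut pairs still meet.
- The sets $A_j$ contain no node of $Y$, so the last member is still marked.

The monomial of the new chain properly divides the monomial contributed by the original term. The latter therefore exceeds $\mathfrak m$, which proves the claim.

**Step 5: Signs at nodes of $Y$.** In Case 1, we show that no node $a$ of $Y$ in a minimal chain has both the symbol $0$ and a non-root vertex.

Suppose $a\in D_k$ is such a node. Reset its vertex to the root and delete inaccessible nodes. This lowers the exponent of $\epsilon$ and keeps $\gamma_k$ marked. By minimality, $k\ge1$ and the operation must destroy the meeting with $\gamma_{k-1}$. So, in the original explanation, some node shared with $\gamma_{k-1}$ is accessible from $a$.

Return to the original $\gamma_k$ and choose a shortest sequence of queries from its terminal to $a$. Keep the vertices of the nodes on this sequence and of the nodes accessible from $a$. Reset all others to roots. Queries point backward in time and the sequence is shortest, so exactly one node now queries $a$.

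Shorten that node's vertex so that it ends with the query to $a$. Change the answer, and the symbol of $a$, to $1$. After inaccessible nodes are deleted, we have a marked explanation that still meets $\gamma_{k-1}$. The exponent of $\epsilon$ has not increased and that of $z_0$ has decreased. This contradicts minimality.

**Step 6: The leading coefficient.** For large $n$, the coefficient of $\delta^k\mathfrak m$ in $\Phi_n$ is a polynomial $\Lambda(\beta,\rho,\mu)$ that does not depend on $n$.

Let $N$ be the largest number of latent nodes in a minimal chain, counting shared nodes twice. In a nonzero term of (5), every uncut pair shares a latent node, which lowers the degree in $\beta$. So only the terms with every pair cut can reach degree $N$. By Step 5,

$$
[\beta^N]\,\Lambda=(-1)^k\sum_{\text{chains}}\ \prod_{i=1}^k r_{t_i}\prod_{\substack{a\in D_k\\ a\text{ a node of }Y}}\mu(x_a).\tag{6}
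$$

The sum runs over the minimal chains attaining $N$, and the last product is empty in Case 2. At the formal value $\rho=1$, every summand is positive. Thus $\Lambda$ is a nonzero polynomial.

By Lemma 1, Taylor coefficients converge as $n\to\infty$. Hence $\pi(1)\Lambda$ is the coefficient of $\delta^{k+1}\mathfrak m$ in the stationary probability of $X_0=1$ given $e$.

**Step 7: Comparing the predictions.** In Case 2, choose admissible $\beta,\sigma$ with $\Lambda\ne0$. Since $z$ divides $\mathfrak m$, the complete prediction depends on $z$. The variable $z$ occurs only in the rows of $Y$, so by Lemma 3(2) the restricted prediction does not depend on it.

In Case 1, some $z_y$ divides $\mathfrak m$. Every summand of (6) then contains the factor $\mu(y)$. At $\rho=1$, expression (6) is nonzero inside the simplex and tends to zero as $\mu(y)\to0$. We can therefore fix admissible $\beta,\sigma$ for which $\Lambda$ is a bounded, nonconstant function of $\mu$. Up to the factor $\pi(1)$, this is the coefficient in the restricted prediction.

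In the complete prediction, a non-initial node $a$ of $Y$ contributes to (1) the factor $\mu(y)G_a$ if its value is $y\neq0$. If its value is $0$, it contributes

$$
\mu(0)\Big[1+\big(1-1/\mu(0)\big)(G_a-1)\Big].
$$

The prefactors cancel on conditioning, and $\epsilon$ divides $G_a-1$. The coefficient of $\delta^{k+1}\mathfrak m$ therefore depends on $\mu$ only as a polynomial in $1/\mu(0)$. Its degree is at most the exponent of $\epsilon$ in $\mathfrak m$, so the same description holds in the limit $n\to\infty$. Such a function is either constant or unbounded on the simplex. It cannot equal $\pi(1)\Lambda$.

In both cases the two probabilities differ at some parameter in $\Theta$. ∎

### C. Proof of Theorem 3

There are countably many connected histories that are constant in the remote past. By Theorem 2, for almost every $\theta$, the causal measure is positive at all of them. Fix such a $\theta$.

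The connected histories form an open set. Every cylinder containing a connected history therefore contains one of these countably many histories, so $C_\theta$ does not vanish identically on it. By Lemma 2, $C_\theta$ is positive at almost every connected history.

Theorem 1 gives the converse, and stationarity extends the equivalence to all times. The statement about DI follows because every nonempty open set of histories has positive probability. ∎

### D. Proof of Theorem 4

For a first-order Markov chain on a fixed finite alphabet, the relative entropy from the law of $n$ samples to the Krichevsky–Trofimov assignment is $O(\log n)$ [20]. Each observed process becomes such a chain when the last $d$ values of all processes are appended. By data processing, both mixtures also have redundancy $O(\log n)$.

Put

$$
\Delta_i=\big\|\hat p^{(c)}_i-p^{(c)}_\theta(\cdot\mid H_i)\big\|_1+\big\|\hat p^{(r)}_i-p^{(r)}_\theta(\cdot\mid H_i)\big\|_1 .
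$$

The chain rule and Pinsker's inequality bound the errors relative to the finite-history predictions. These are exponentially close to the stationary predictions by Lemma 1. Hence $\sum_{i\le n}E\Delta_i^2=O(\log n)$, and Markov's inequality gives

$$
\sum_{i\le n}P_\theta\big(\Delta_i\ge i^{-1/4}\big)=O(\sqrt n\log n).
$$

By Theorem 1, a declaration at a separated time requires $\Delta_i>i^{-1/4}$. This proves the first statement.

For the parameters of Theorem 3, a missed connected time almost surely requires either $\Delta_i\ge i^{-1/4}$ or

$$
0<\big\|p^{(c)}_\theta(\cdot\mid H_i)-p^{(r)}_\theta(\cdot\mid H_i)\big\|_1\le2i^{-1/4}.
$$

By stationarity, the probability of the last event tends to zero. Summing over $i\le n$ proves the second statement. ∎
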